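\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{Estimating Treatment Effects with Outcomes Missing Not At Random:\\
A Short Proof by Reduction to Complete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trial in which the outcome affects its own availability cannot, in general,
be analysed from its complete cases alone. Ruiz de Villa and Badiella (2025)
give closed formulas for the response rates, the average treatment effect and
the average conditional log-odds ratio. The formulas are valid when availability
is independent of treatment given a binary outcome and covariates. We give a
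shorter proof of their theorem. The formulas keep their values when all the
missing outcomes are revealed, so it suffices to check them with complete data,
and there each takes a line or two. We also correct a slip in the positivity
condition and prove that the plug-in estimators converge almost surely and in
mean.
\end{abstract}

\section{Introduction}

Randomization makes the arms of a clinical trial comparable, but it does not
make comparable the patients whose outcomes are eventually recorded. A patient
may leave because the treatment has failed, or because it has worked. The
outcome is then missing not at random (MNAR), and treatment effects can only be
recovered under further assumptions.

Ruiz de Villa \& Badiella (2025), hereafter RB, study binary outcomes whose
availability may depend on the outcome and on recorded variables, but not
otherwise on the treatment. Their main result (RB, Theorem 2) expresses five
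quantities in terms of observed data: two conditional outcome probabilities,
the response rate in each arm, the average treatment effect (ATE) and the
average conditional log-odds ratio (AC-LOR). It also asserts that the five
plug-in estimators are asymptotically unbiased.

In this paper we prove that theorem by removing the missing data at the outset.
The formulas use only the law of treatment and covariates, which is always
observed, and the treatment proportions among complete cases with a given outcome
and covariates, which the assumed missingness does not change. We may therefore
suppose that nothing is missing.

The paper contributes the following:
\begin{itemize}
\item We prove all five identities through one reduction, which is the only use
of the independence assumption.
\item We read the ATE formula as a single expectation and the odds ratio formula
as a single cross-product. This removes the algebra that makes up the second
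half of the original proof.
\item We prove the assertions about the estimators, for which RB give no
separate argument, and we state the positivity condition in the form in which
it is needed.
\end{itemize}

Section 2 reviews earlier arguments and fixes the setting. Section 3 states the
theorem, Section 4 gives an example, and Section 5 compares the proofs. The
proof itself is in the Appendix.

\section{Causal inference with missing outcomes}

\subsection{Earlier work on identification}

Identification under this kind of assumption predates RB. Ma et al.\ (2003)
studied graphical models for nonignorable binary outcomes, and Imai (2009)
identified the ATE in randomized experiments where response depends on the
outcome. In current terminology, the treatment is a \emph{shadow variable}
(D'Haultf{\oe}uille, 2010; Miao et al., 2024; Chen et al., 2023). The usual
argument writes an equation for the unknown odds of missingness, shows that its
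solution is unique, and reweights the complete cases. Nguyen et al.\ (2024) give
a streamlined version, and Zuo \& Yang (2026) spell out the linear system and
its rank condition for discrete variables.

Two shorter routes avoid the odds of missingness. Mohan \& Pearl (2021,
Example 7) write the law of total probability in matrix form and invert the
matrix. RB solve the same equation in each stratum, crediting Mohan et al.\
(2013). Li et al.\ (2023) instead construct a function of the shadow variable
whose conditional mean is the outcome, and give it explicitly for binary
variables. Both routes lead to the ratio $\rho_0$ below, which is also the
prevalence correction of Rogan \& Gladen (1978). RB then derive their ATE and
AC-LOR formulas by substitution and simplification.

The ingredients of our proof are classical. Selection on the outcome preserves
the law of the other variables given the outcome. This fact underlies
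case-control studies (Cornfield, 1951) and the pseudolikelihood of Tang et al.\
(2003). For its consequence for odds ratios, see also Didelez et al.\ (2010) and
Bartlett et al.\ (2015). The weight we use for the ATE is that of Horvitz \&
Thompson (1952). What we add is to apply the invariance to all of RB's formulas
at once, before doing any calculation.

\subsection{A general setting for trials}

The treatment $T$, the outcome $O$ and the availability indicator $A$ take
values in $\{0,1\}$, and $W$ is a categorical vector with finitely many values.
We observe $(T,W,O^*)$, where $O^*=O$ if $A=1$ and $O^*={?}$ if $A=0$. A
\emph{stratum} is a value $w$ with $P(w)>0$, and $P_w=P(\,\cdot\mid W=w)$. Sums
over $w$ run over all strata unless otherwise indicated.

Fix $t,o\in\{0,1\}$ and put $\bar t=1-t$ and $\bar o=1-o$. Inside a probability,
$t$ stands for the event $\{T=t\}$, $o$ for $\{O=o\}$, and $o^*$ for
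$\{O^*=o\}=\{O=o,A=1\}$, and likewise with bars. We write $p=P(T=1)$, and denote
by $\hat P$ the empirical law of $n$ independent observations.

\section{A shorter approach to treatment effects under MNAR with binary outcomes}

\subsection{Assumptions}

\begin{assumption}\label{ass:ci}
$T\ind A\mid W,O$.
\end{assumption}

We do not assume that $T$ and $W$ are independent, so $W$ may include an
intercurrent event. Randomization is needed only to give the ATE its causal
meaning.

\subsection{Estimating treatment effects with binary outcomes}

The quantities introduced by RB are
\begin{gather}
\rho_0(P)=\frac{P(t)-P(t\mid\bar o^*)}{P(t\mid o^*)-P(t\mid\bar o^*)},\qquad
\rho(P)=\frac{P(t\mid o^*)}{P(t)}\,\rho_0(P),\qquad
\theta(P)=\frac{P(t\mid o^*)\,P(\bar t\mid\bar o^*)}
               {P(\bar t\mid o^*)\,P(t\mid\bar o^*)},\label{eq:local}\\[4pt]
\Phi(P)=\sum_{w:\,P(w,t)>0}\rho(P_w)\,P(w\mid t),\qquad
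\log\Theta(P)=\sum_w\log\theta(P_w)\,P(w),\label{eq:sums}
\end{gather}
and, with $t=o=1$,
\begin{equation}\label{eq:delta}
\Delta(P)=\sum_w\delta_0(w;P)\,\rho_0(P_w)\,P(w),\qquad
\delta_0(w;P)=\frac{P_w(T=1\mid O^*=1)-p}{p(1-p)}.
\end{equation}
We call such an expression \emph{defined} if it involves no conditioning on a
null event, no division by zero and no logarithm of zero. An estimator that is
undefined on a particular sample is given the value $0$ there. Any other bounded
default would serve equally well.

\begin{theorem}[RB, Theorem 2]\label{thm:main}
Under Assumption \ref{ass:ci}, each of the following identities holds whenever
its left-hand side is defined:
\begin{align*}
&\textup{(a)}& \rho_0(P_w)&=P(o\mid w),\\
&\textup{(b)}& \rho(P_w)&=P(o\mid t,w),\\
&\textup{(c)}& \Phi(P)&=P(o\mid t),\\
&\textup{(d)}& \Delta(P)&=P(O=1\mid T=1)-P(O=1\mid T=0),\\
&\textup{(e)}& \log\Theta(P)&=\sum_w P(w)\log
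 \frac{P_w(o\mid t)\,P_w(\bar o\mid\bar t)}{P_w(\bar o\mid t)\,P_w(o\mid\bar t)}.
\end{align*}
In each case, the left-hand side evaluated at $\hat P$ converges to the
right-hand side almost surely and in mean. In particular, it is a consistent and
asymptotically unbiased estimator.
\end{theorem}

The right-hand side of (d) is the ATE, and that of (e), with $t=o=1$, is the
AC-LOR. The identities are proved in \ref{proof:identities} and the convergence
in \ref{proof:estimators}.

\subsection{The positivity condition in practice}

The quantities $\rho_0(P_w)$ and $\rho(P_w)$ are defined exactly when both
outcomes can be observed in the stratum and
\begin{equation}\label{eq:relevance}
P_w(t\mid o^*)\ne P_w(t\mid\bar o^*).
\end{equation}
This forces the stratum to contain both arms. The quantity $\log\theta(P_w)$ is
defined exactly when the four complete-case cells have positive probability, and
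it does not require \eqref{eq:relevance}.

RB assume $P_w(t,o^*)>0$ and $P_w(t,\bar o^*)>0$ whenever $P(w,t)>0$, together
with an inequality meant to keep the denominator of $\rho_0$ from vanishing.
Their equation (3) prints it as $P_w(t,o^*)\ne P_w(t,\bar o^*)$. This is a slip
for \eqref{eq:relevance}, the condition they discuss in their Section 3.4.

The printed version cannot suffice. Let $W$ be constant, let $T$ be a fair coin
independent of $(O,A)$, and let $O^*$ equal $1$, $0$ and $?$ with probabilities
$1/4$, $1/2$ and $1/4$. Assumption \ref{ass:ci} and the printed condition hold,
but $\rho_0=0/0$. Indeed, $P(O=1\mid t)$ equals $1/4$ if all the missing outcomes
are failures and $1/2$ if all are successes, and the observed law is the same in
both cases.

With \eqref{eq:relevance} in its place, RB's hypothesis for the arm $t$ makes
(a)--(c) defined on the strata meeting that arm. Their hypothesis for both arms,
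which their proof uses for the two contrasts, makes (d) and (e) defined. It also
makes their index set $\{w:P(w,t)>0\}$ the set of all strata. Theorem
\ref{thm:main} therefore contains every assertion of their theorem.

\section{Example}

Consider a single stratum in which every failure is recorded but only a quarter
of the successes are. Table \ref{tab:example} gives the probabilities in
percent.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
&\multicolumn{2}{c}{Full data}&\multicolumn{3}{c}{Observed data}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-6}
&$O=1$&$O=0$&$O^*=1$&$O^*=0$&$O^*={?}$\\
\midrule
$T=1$&40&10&10&10&30\\
$T=0$&20&30&5&30&15\\
\bottomrule
\end{tabular}
\caption{Missingness shrinks a column without changing its proportions.}
\label{tab:example}
\end{table}

The complete-case success rates, $1/2$ and $1/7$, are far from the true rates
$4/5$ and $2/5$. The formulas, however, use only the treated fraction overall,
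among successes and among failures. These fractions are $1/2$, $2/3$ and $1/4$
in both halves of the table. With $t=o=1$, either half gives the true values
$\rho_0=3/5$, $\rho=4/5$, $\Delta=2/5$ and $\theta=6$.

\section{Discussion}

The proof separates one fact about missing data from five identities that hold
for ordinary two-by-two tables. Parts (a)--(c) rest on total probability and
Bayes' rule, as they do in RB. The saving there is that the availability
indicator is removed once, instead of being carried through the calculation.

For the two treatment effects the argument is different. RB obtain (d) by
subtracting two instances of (c), invoking a symmetry of $\rho_0$ in $t$, and
simplifying over two multi-line displays. They obtain (e) by substituting four
instances of (b) and cancelling the factors $\rho_0$. Here (d) needs only (a),
and (e) needs none of the other parts. In contrast with the general
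shadow-variable arguments, we introduce no response probabilities or representer
function, and we need no rank or uniqueness argument.

The limitations of the result itself remain. The outcome must be binary, and we
make no claim of uniform convergence as the two sides of \eqref{eq:relevance}
approach each other. The identities and their proof extend unchanged to
countably many strata, provided the series in (e) converges. The convergence
statement uses finiteness, because $\rho_0$ cannot be evaluated in a stratum
containing a single patient, and with infinitely many strata this problem does
not disappear as $n$ grows.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bartlett, J. W., Harel, O., \& Carpenter, J. R. (2015). Asymptotically unbiased
estimation of exposure odds ratios in complete records logistic regression.
\emph{American Journal of Epidemiology}, 182, 730--736.

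Chen, J. M., Malinsky, D., \& Bhattacharya, R. (2023). Causal inference with
outcome-dependent missingness and self-censoring. arXiv:2306.05511.

Cornfield, J. (1951). A method of estimating comparative rates from clinical
data. \emph{Journal of the National Cancer Institute}, 11, 1269--1275.

D'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with
endogenous selection. \emph{Journal of Econometrics}, 154, 1--15.

Didelez, V., Kreiner, S., \& Keiding, N. (2010). Graphical models for inference
under outcome-dependent sampling. \emph{Statistical Science}, 25, 368--387.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{Journal of the American Statistical Association}, 58, 13--30.

Horvitz, D. G., \& Thompson, D. J. (1952). A generalization of sampling without
replacement from a finite universe. \emph{Journal of the American Statistical
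Association}, 47, 663--685.

Imai, K. (2009). Statistical analysis of randomized experiments with
nonignorable missing binary outcomes: An application to a voting experiment.
\emph{Journal of the Royal Statistical Society, Series C}, 58, 83--104.

Li, W., Miao, W., \& Tchetgen Tchetgen, E. (2023). Nonparametric inference about
mean functionals of nonignorable nonresponse data without identifying the joint
distribution. \emph{Journal of the Royal Statistical Society, Series B}, 85.
arXiv:2110.05776.

Ma, W.-Q., Geng, Z., \& Hu, Y.-H. (2003). Identification of graphical models for
nonignorable nonresponse of binary outcomes in longitudinal studies.
\emph{Journal of Multivariate Analysis}, 87, 24--45.

Miao, W., et al.\ (2024). Identification and semiparametric efficiency theory of
nonignorable missing data with a shadow variable. arXiv:1509.02556.

Mohan, K., \& Pearl, J. (2021). Graphical models for processing missing data.
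\emph{Journal of the American Statistical Association}, 116, 1023--1037.
Example numbering as in arXiv:1801.03583.

Mohan, K., Pearl, J., \& Tian, J. (2013). Graphical models for inference with
missing data. \emph{Advances in Neural Information Processing Systems}, 26.

Nguyen, T. Q., Nabi, R., Yang, F., Ringlein, G. V., \& Stuart, E. A. (2024).
Self-separated and self-connected models for mediator and outcome missingness in
mediation analysis. arXiv:2411.07221.

Rogan, W. J., \& Gladen, B. (1978). Estimating prevalence from the results of a
screening test. \emph{American Journal of Epidemiology}, 107, 71--76.

Ruiz de Villa, A., \& Badiella, L. (2025). Estimating treatment effects with
missings not at random in the estimand framework using causal inference.
arXiv:2511.05939.

Tang, G., Little, R. J. A., \& Raghunathan, T. E. (2003). Analysis of
multivariate missing data with nonignorable nonresponse. \emph{Biometrika}, 90,
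747--764.

Zuo, S., \& Yang, F. (2026). Identification and estimation of the conditional
average treatment effect with nonignorable missing covariates, treatment, and
outcome. arXiv:2602.19378 (also listed with Y. Wang as a coauthor).

\endgroup

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}: the identities}
\label{proof:identities}

Apart from the law of $(T,W)$, the left-hand sides involve only the law of $T$
given $(O,W,A=1)$. By Assumption \ref{ass:ci}, this is the law of $T$ given
$(O,W)$. Hence \emph{we may delete every star} in
\eqref{eq:local}--\eqref{eq:delta}, that is, suppose that nothing is missing.

\medskip\noindent
(a) By total probability,
$P_w(t)-P_w(t\mid\bar o)=P_w(o)\,[P_w(t\mid o)-P_w(t\mid\bar o)]$. Divide by the
bracket.

\medskip\noindent
(b), (c) By (a) and Bayes' rule,
$\rho(P_w)=P_w(t\mid o)P_w(o)/P_w(t)=P(o\mid t,w)$. Averaging over $P(w\mid t)$
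gives $P(o\mid t)$.

\medskip\noindent
(d) The weight $H=(T-p)/(p(1-p))$ equals $1/p$ when $T=1$ and $-1/(1-p)$ when
$T=0$, so $E[HO]$ is the ATE. Since $\delta_0(w;P)=E[H\mid O=1,w]$, part (a)
gives
\[
\Delta(P)=\sum_w E[H\mid O=1,w]\,P(O=1,w)=E[HO].
\]

\noindent
(e) The margins cancel both in $\theta(P_w)$ and in the odds ratio on the
right-hand side, leaving in each case
$P_w(t,o)P_w(\bar t,\bar o)/[P_w(t,\bar o)P_w(\bar t,o)]$. Take logarithms and
average. \qed

\subsection{Proof of Theorem \ref{thm:main}: the estimators}
\label{proof:estimators}

Let $F$ be one of the five left-hand sides, defined at $P$. Regard it as a
function of the probabilities of the $K$ cells of $(T,W,O^*)$ that have positive
mass under $P$. The other cells are almost surely empty in the sample. Near $P$,
the index sets of the sums are fixed, and no denominator or argument of a
logarithm vanishes. Thus $F$ is defined and continuous there, and the strong law
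of large numbers gives $F(\hat P)\to F(P)$ almost surely.

This settles asymptotic unbiasedness in the sense of consistency. For
convergence in mean, note that every empirical probability, conditional or not,
is a fraction with denominator at most $n$. A nonzero one is at least $1/n$, and
two distinct ones differ by at least $1/n^2$. At $\hat P$ we therefore have,
whenever the terms are defined,
\[
|\rho_0|\le n^2,\qquad |\rho|\le n^3,\qquad |\delta_0|\le n^2,\qquad
|\log\theta|\le 2\log n.
\]
Since $\Phi$, $\Delta$ and $\log\Theta$ are averages, $|F(\hat P)|\le n^4$ on
every sample.

Given $\varepsilon>0$, choose $\eta>0$ so that $|F(\hat P)-F(P)|\le\varepsilon$
whenever all $K$ cell frequencies are within $\eta$ of their probabilities. By
the inequality of Hoeffding (1963), the frequency of an event in $n$ independent
trials differs from its probability by more than $\eta$ with probability at most
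$2e^{-2n\eta^2}$. Hence
\[
E\,|F(\hat P)-F(P)|\le\varepsilon+2K\,\bigl(n^4+|F(P)|\bigr)\,e^{-2n\eta^2}.
\]
Let $n\to\infty$ and then $\varepsilon\to0$. \qed

\medskip\noindent
\emph{Remark.} RB also write $\theta$ as the cross-product ratio of the four
values of $\rho$. The theorem holds for that form too, wherever it is defined.
Identity (e) then follows at once from (b). At $\hat P$, a nonzero $|\rho|$ lies
in $[n^{-3},n^3]$, so $|\log\theta|\le12\log n\le n^4$ and the argument above
applies unchanged.

\end{document}
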